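\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ve}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nn}[1]{\left\|#1\right\|_*}
\DeclareMathOperator{\co}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lim}{Lim}
\DeclareMathOperator{\dist}{dist}
\newcommand{\halmos}{\hfill$\Box$\medskip}

\theoremstyle{plain}
\newtheorem{teo}{Theorem}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{cor}[teo]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[teo]{Remark}

\begin{document}

\title{On the limit shapes of stationary Gaussian convex hulls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
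Let $\{X_n\}$ be a centered stationary Gaussian sequence in a separable Banach space, with no assumption on the decay of correlations. We ask which sets can be almost sure limits of
$$
\frac1{g(n)}\co\{X_1,\dots,X_n\},\qquad g(n)\to\infty .
$$
Every exposed face of such a limit has a center of symmetry, and every finite-dimensional centered zonoid is the limit for some ergodic sequence. Hence a polytope occurs if and only if it is a centered zonotope. For $g(n)=\sqrt{2\ln n}$ and a prescribed marginal law, the polytopes that occur are exactly the sums $\sum_k[-a_k,a_k]$ such that $\sum_k p_k^{-1}a_k\otimes a_k$ is dominated by the marginal covariance for some $p_k>0$ with $\sum_k p_k\le1$. For the same normalization, general limit sets admit no effective classification. We relate them to almost entropic polymatroids and deduce, using results of K\"uhne and Yashfe, that no algorithm decides whether a convex body given by rational quadratic inequalities is such a limit, the dimension being part of the input.
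\end{abstract}

\section{Introduction and formulation of results}

Throughout, $\B$ is a real separable Banach space with dual $\B^*$, and compact subsets of $\B$ converge in the Hausdorff distance. A compact convex set $K$ has the support function $h_K(\theta)=\max_{x\in K}\ip x\theta$, $\theta\in\B^*$. The points where this maximum is attained form the {\it face} $K^\theta$. A {\it zonotope} is a Minkowski sum $\sum_{k=1}^m[-a_k,a_k]$, $m\ge0$. A {\it zonoid} in $\R^d$ is a limit of zonotopes or, equivalently, a set with support function
\begin{equation}\label{zonoid}
h_K(\theta)=\int_0^1|\ip{a(u)}\theta|\,du,
\end{equation}
where $a$ is bounded and measurable; see \cite[Section 3.5]{Sch}. Thus our zonotopes and zonoids are centered at the origin. All Gaussian sequences $\{X_k\}$ are centered as well, and we put
$$
W_n=\co\{X_1,\dots,X_n\},\qquad b(n)=\sqrt{2\ln n}.
$$

By a theorem of Goodman \cite{Go}, for i.i.d.\ $X_k$ the sets $W_n/b(n)$ converge a.s.\ to the concentration ellipsoid of $X_1$. This was extended to weakly dependent sequences and fields by Davydov and Dombry \cite{DD} and by Davydov and Paulauskas \cite{DP14,DP20}. The paper \cite{DP20} also looks beyond this law. It asks which normalizations other than $b$ are possible under strong dependence. It also shows that every symmetric polytope is the limit for some independent sequence, and Davydov \cite{D26} has since obtained general symmetric convex compact sets in this way.

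In these examples the shape is produced by changing the law of $X_k$ with $k$. Here we ask which shapes can be produced by dependence, when the sequence is stationary. One might expect all symmetric ones, as in stationary first passage percolation \cite{HM}. This turns out to be true in the plane and false in every higher dimension.

Let $\{X_k\}$ be stationary and let $\sigma^2(\theta)=\E\ip{X_1}\theta^2$. We call $K$ the {\it $g$-limit} of the sequence if $g(n)\to\infty$ and $W_n/g(n)\to K$ a.s. The variance of $h_{W_n}(\theta)$ is at most $\sigma^2(\theta)$. Therefore a $g$-limit is non-random, it satisfies $K=-K$, and
\begin{equation}\label{mean}
h_K(\theta)=\lim_{n\to\infty}\frac1{g(n)}\,\E\max_{k\le n}\ip{X_k}\theta .
\end{equation}
Our first result holds for every normalization.

\begin{teo}\label{thm1}
Let $K$ be the $g$-limit of a stationary Gaussian sequence in $\B$. Then every face $K^\theta$ has a center of symmetry. In particular, if $K$ is a polytope, then it is a zonotope. Moreover, for $\theta_1,\dots,\theta_m\in\B^*$ and independent symmetric signs $\epsilon_i$,
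\begin{equation}\label{cotype}
\Big(\sum_i h_K(\theta_i)^2\Big)^{1/2}\le\sqrt2\;\E\, h_K\Big(\sum_i\epsilon_i\theta_i\Big).
\end{equation}
\end{teo}

For the converse we need some definitions. A positive non-decreasing function $g$ tending to infinity is {\it admissible} if, for all sufficiently large $m$,
$$
g(n)^2-g(m)^2\le 2\ln(n/m),\qquad n\ge m .
$$
Examples are $b(n)$, $\sqrt{2\ln\ln n}$ and $(\ln n)^\alpha$ with $0<\alpha<1/2$.

A {\it polymatroid} on $[d]=\{1,\dots,d\}$ is a non-decreasing set function $r$ such that $r(\emptyset)=0$ and $r(S\cup T)+r(S\cap T)\le r(S)+r(T)$. It defines the convex set
$$
K_r=\Big\{x\in\R^d:\ \sum_{i\in S}x_i^2\le r(S)\ \text{ for all } S\subset[d]\Big\}.
$$
We call $r$ {\it almost linear} if it is a limit of functions $S\mapsto c\dim\sum_{i\in S}V_i$, where $c>0$ and the $V_i$ are subspaces of a finite-dimensional space over a field of characteristic zero. It is {\it almost entropic} if it is a limit of functions $S\mapsto c\,\mathrm H(U_i,\,i\in S)$, where $c>0$, the $U_i$ are random variables with finitely many values, and $\mathrm H$ is the Shannon entropy. Almost entropic polymatroids form a closed convex cone \cite{ZY}.

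\begin{teo}\label{thm2}
Let $g$ be admissible.

{\rm (a)} Every zonoid in $\R^d$ is the $g$-limit of an ergodic stationary Gaussian sequence.

{\rm (b)} If $r$ is almost linear and $r([d])\le1$, then $K_r$ is the $g$-limit of an ergodic stationary Gaussian sequence with standard normal marginal law on $\R^d$.
\end{teo}

Every convex compact set $K=-K$ in the plane is a zonoid. Theorems \ref{thm1} and \ref{thm2} therefore describe all planar limit sets, and all polytopal limit sets in any dimension. For instance, the cube occurs and the octahedron does not. With the normalization $b$ we can also prescribe the marginal law.

\begin{teo}\label{thm3}
Let $\mathcal P$ be a centered Gaussian measure on $\B$, and let $\sigma^2(\theta)=\int\ip x\theta^2\mathcal P(dx)$. A polytope $V\subset\B$ is the $b$-limit of a stationary Gaussian sequence with marginal law $\mathcal P$ if and only if it can be written as $V=\sum_{k=1}^m[-a_k,a_k]$, where
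\begin{equation}\label{budget}
\sum_{k=1}^m\frac{\ip{a_k}\theta^2}{p_k}\le\sigma^2(\theta)\qquad\text{for all }\theta\in\B^*
\end{equation}
with some $p_k>0$, $\sum_k p_k\le1$. In this case the sequence can be chosen ergodic.
\end{teo}

To see what this means, let $\mathcal P$ be the standard normal law on $\R^2$. Taking traces in (\ref{budget}) gives $(\sum_k|a_k|)^2\le2$, so a limit polygon has perimeter at most $4\sqrt2$. The unit disc and its inscribed square are both $b$-limits for this marginal law, while the inscribed regular hexagon is not.

For sets other than polytopes, restrictions of a different kind appear.

\begin{teo}\label{thm4}
Let $r$ be a polymatroid with $r([d])=1$, and let $K_r$ be the $b$-limit of a stationary Gaussian sequence in $\R^d$. Suppose that either {\rm (i)} the marginal law is standard normal, or {\rm (ii)} $r$ is proportional to the rank function of a matroid. Then $r$ is almost entropic.
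\end{teo}

Together with results of K\"uhne and Yashfe \cite{KY,Ya}, this shows that Theorem \ref{thm3} has no effective extension to all convex bodies.

\begin{cor}\label{cor}
There is no algorithm which, given $d$ and a rational-valued polymatroid $r$ on $[d]$, decides whether $K_r$ is the $b$-limit of some stationary Gaussian sequence. The same is true if the sequence is required to be ergodic, or to have standard normal marginal law, or both.
\end{cor}

We close this section with three remarks.

\begin{remark}
Theorem \ref{thm2}(b) with $d=1$ bears on the question of \cite{DP20} about normalizations. For every admissible $g$ there is an ergodic stationary sequence of standard normal variables with $W_n/g(n)\to[-1,1]$ a.s. We do not claim that admissibility is necessary.
\end{remark}

\begin{remark}
Let $O_d=\co\{\pm e_1,\dots,\pm e_d\}$. By (\ref{cotype}), if a limit set satisfies $O_d\subset K\subset\lambda O_d$, then $\lambda\ge\sqrt{d/2}$. In this respect, and in the symmetry of their faces, limit sets resemble zonoids. Nevertheless they form a larger class.

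\begin{prop}\label{prop}
There is a set in $\R^3$ which is the $b$-limit of an ergodic stationary Gaussian sequence and is not a zonoid.
\end{prop}
\end{remark}

\begin{remark}
Several ingredients come from earlier work. Lemma \ref{conc} below is a special case of a theorem of Boursier, Chen, Ho, Issa and Mourrat \cite[Proposition 5.5]{BCHIM}. Inequality (\ref{cotype}) with an unspecified constant is in essence Pisier's theorem \cite{Pi} that a.s.\ continuous random Fourier series form a space of cotype 2. The auxiliary field in the proof of Theorem \ref{thm2} is a variant of the nonhierarchical random energy model of Bolthausen and Kistler \cite{BK}, and we treat it by the second moment method, as they do. The use of an independent copy to measure a level set, in Lemma \ref{face}, is as in \cite{CDD}. The first step of the proof of Theorem \ref{thm4} is an approximate version of the passage from subgroups to entropies in \cite{CY}.
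\end{remark}

\section{Proofs}

We use the following standard facts; see \cite{LT}. Let $(Y_t)_{t\in T}$ be a finite centered Gaussian family with variances at most $\sigma^2$. Then $\max Y-\E\max Y$ is $\sigma$-subgaussian. Consequently, if $T=T_1\cup\dots\cup T_m$, then
\begin{equation}\label{union}
\E\max_TY\le\max_i\E\max_{T_i}Y+\sigma b(m).
\end{equation}
In particular, $\E\max_TY\le\sigma b(|T|)$. The canonical distance is $(\E(Y_s-Y_t)^2)^{1/2}$, and a set is {\it $\delta$-separated} if all distances between its distinct points exceed $\delta$. Sudakov's inequality says that $\delta\,b(m)\le C\,\E\max Y$ if $T$ contains $m$ such points. By the Sudakov--Fernique inequality, $\E\max Y$ is monotone in the canonical distance. Constants $C$ may change from line to line.

\medskip
{\it Proof of Theorem $\ref{thm1}$.}
The proof has four steps. In steps II and III we take $\B=\R^d$.

\medskip
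I. Let $\Z_N=\Z/N\Z$. For $a=(a_j)_{j\in\Z_N}$ with $a_j\ge0$, the process with {\it spectrum} $a$ is the Gaussian process on $\Z_N$ with covariance $\sum_ja_j\cos(2\pi j(s-t)/N)$. Let $F(a)$ be its expected maximum. For $a_j=u_j^2$ this process can be written as
$$
\sum_ju_j\big(\gamma_j\cos(2\pi jt/N)+\gamma_j'\sin(2\pi jt/N)\big)
$$
with independent standard normal $\gamma_j,\gamma_j'$. Hence $u\mapsto F(u^2)$ is a seminorm, and it is non-decreasing in each $|u_j|$.

\begin{lem}[\cite{BCHIM}]\label{conc}
The function $F$ is concave.
\end{lem}

For completeness we give a proof. It follows the approach of \cite{BCHIM}, but on $\Z_N$ the scalar Brascamp--Lieb inequality is enough.

Put $\Phi(x)=\ln\sum_te^{x_t}$, $p=\nabla\Phi$ and
$$
H=\nabla^2\Phi=\tfrac12\sum_{s,t}p_sp_t(e_s-e_t)(e_s-e_t)^\top .
$$
Let $\Sigma$ and $A$ be symmetric circulant matrices, with $\Sigma$ positive definite, and let $f(\lambda)$ be the mean of $\Phi$ under $N(0,\Sigma+\lambda A)$. Since $\Phi(cx)/c\to\max_tx_t$ as $c\to\infty$, it suffices to show that $f''(0)\le0$.

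The heat equation gives $f'=\frac12(A_{00}-\E\, p^\top Ap)$. The Hessian of $p^\top Ap$ is
$$
2HAH+2\sum_up_u\big((Ap)_u-p^\top Ap\big)(e_u-p)(e_u-p)^\top .
$$
As the diagonal of $A$ is constant, the trace of this matrix against $A$ equals $2\tr(AHAH)-4p^\top AHAp$. With $v_{st}=A(e_s-e_t)$ we obtain
$$
f''(0)=\tfrac12\sum_{s,t}\E\,p_sp_t\Big(\ip{v_{st}}p^2-\tfrac12v_{st}^\top Hv_{st}\Big).
$$
Fix $s,t$ and consider the probability measure proportional to $p_sp_t\,dN(0,\Sigma)$. Its potential has Hessian $\Sigma^{-1}+2H$. The permutation $u\mapsto s+t-u$ of the coordinates preserves this measure and changes the sign of $\ip{v_{st}}p$, which therefore has mean zero. The gradient of $\ip{v_{st}}p$ is $Hv_{st}$, and $H(\Sigma^{-1}+2H)^{-1}H\le H/2$. By the Brascamp--Lieb variance inequality \cite{BL}, every term of the last sum is non-positive. This proves the lemma.

\medskip
II. We represent $h=h_K$ by a seminorm on a function space. For $N=2n$ define non-negative quadratic forms
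$$
Q_j(\theta)=\frac1{nN}\,\E\Big|\sum_{k=1}^n\ip{X_k}\theta e^{2\pi ijk/N}\Big|^2,\qquad j\in\Z_N .
$$
By Fourier inversion, the process with spectrum $(Q_j(\theta))_j$ has covariance $(1-k/n)\E\ip{X_1}\theta\ip{X_{1+k}}\theta$ at lags $0\le k\le n$. On $n$ consecutive points, its squared canonical distance differs from that of $\ip{X_k}\theta$ by at most $2\sigma^2(\theta)|s-t|/n$. Adding to either process an independent Brownian motion at the times $2\sigma^2(\theta)k/n$ makes its canonical distance the larger one. The Sudakov--Fernique inequality, and (\ref{union}) for the two halves of $\Z_N$, give
\begin{equation}\label{period}
\Big|F\big((Q_j(\theta))_j\big)-\E\max_{k\le n}\ip{X_k}\theta\Big|\le C\sigma(\theta).
\end{equation}

Let $\Omega$ be the compact set of non-negative quadratic forms on $\R^d$ of trace one. Write $Q_j=T_j\omega_j$ with $T_j\ge0$ and $\omega_j\in\Omega$. For a bounded function $f$ on $\Omega$, let $G[f]$ be the process on $\Z_N$ with spectrum $(T_jf(\omega_j)^2)_j$. Denote by $\Lim$ the limit in $n$ along a fixed free ultrafilter, and put
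$$
\nn f=\Lim\frac{\E\max G[f]}{g(n)},\qquad f_\theta(\omega)=\sqrt{\omega(\theta)}.
$$
By (\ref{mean}) and (\ref{period}) we have $h(\theta)=\nn{f_\theta}$. Since $1\le\sum_if_{e_i}$, the number $\nn1$ is finite. By step I, $\nn\cdot$ is a seminorm, it is monotone in $|f|$, and
\begin{equation}\label{concave}
a\mapsto\nn{\sqrt a}\ \text{ is concave on bounded non-negative functions.}
\end{equation}

\medskip
III. The support function of the face $K^\theta$ is the directional derivative $\eta\mapsto h'(\theta;\eta)$. Define
\begin{equation}\label{defw}
w(\theta;\eta)=\lim_{\ve\downarrow0}\frac1\ve\Big(\nn{(f_\theta^2+\ve^2f_\eta^2)^{1/2}}-\nn{f_\theta}\Big).
\end{equation}
The limit exists by convexity in $\ve$, and it is even and positively homogeneous in $\eta$. We shall prove that for some $c_\theta\in\R^d$
\begin{equation}\label{split}
h'(\theta;\eta)=\ip{c_\theta}\eta+w(\theta;\eta),\qquad\eta\in\R^d .
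\end{equation}
This means that $K^\theta$ is symmetric about $c_\theta$, and that $w(\theta;\eta)$ is half the length of the interval $\ip{K^\theta}\eta$.

Write $\alpha=f_\theta$ and
$$
\chi(\delta)=\sup_{0<\delta'<\delta}\nn{\one_{\{\delta'\le\alpha<\delta\}}}.
$$
Then $\chi(\delta)\to0$ as $\delta\to0$. Otherwise, for some $c>0$ and every $m$, there would be $m$ disjoint sets whose indicators have seminorm at least $c$. Applying (\ref{concave}) to the average of these indicators would give $c\le\nn1/\sqrt m$.

Let $|\eta|\le1$ and let $\beta(\omega)=\omega(\theta,\eta)$ be the value of the associated bilinear form, so that $|\beta|\le\alpha f_\eta\le\alpha$. Fix $\delta>0$ and put $\beta_\delta=\beta\one_{\{\alpha\ge\delta\}}$. For $|t|\le\delta/2$ and $\ve\ge0$ set
$$
\psi_\ve(t)=\nn{(\alpha^2+2t\beta_\delta+\ve^2f_\eta^2)^{1/2}}.
$$
This function is concave in $t$ by (\ref{concave}), and $0\le\psi_\ve-\psi_0\le\ve\nn1$. We have $f_{\theta+\ve\eta}^2=\alpha^2+2\ve\beta+\ve^2f_\eta^2$. On $\{\alpha<\delta\}$, deleting the term $2\ve\beta$ changes the square root by at most
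$$
2\ve|\beta|\,(\alpha^2+\ve^2f_\eta^2)^{-1/2}\le2\min(\ve,\alpha).
$$
The seminorm of $\min(\ve,\alpha)\one_{\{\alpha<\delta\}}$ is at most $\ve\chi(\delta)+\delta'\nn1$ for every $\delta'\in(0,\delta)$. Hence
\begin{equation}\label{drop}
|h(\theta+\ve\eta)-\psi_\ve(\ve)|\le2\ve\chi(\delta).
\end{equation}

By the Hahn--Banach theorem there is a linear functional $\ell$ with $|\ell(f)|\le\nn f$ and $\ell(\alpha)=\nn\alpha$. The number $\Lambda_\delta(\eta)=\ell(\beta_\delta/\alpha)$, where $0/0=0$, is linear in $\eta$. From $|\sqrt{1+x}-1-x/2|\le x^2/2$, $x\ge-1$, we get
$$
\psi_0(t)\ge\psi_0(0)+t\Lambda_\delta(\eta)-2t^2\nn1/\delta .
$$
For small $\ve$ and $s=\sqrt\ve$, concavity gives
$$
\frac{\psi_\ve(s)-\psi_\ve(0)}s\le\frac{\psi_\ve(\ve)-\psi_\ve(0)}\ve\le\frac{\psi_\ve(0)-\psi_\ve(-s)}s .
$$
By the preceding bound at $t=\pm s$, the left side is at least $\Lambda_\delta(\eta)-O(s)$ and the right side is at most $\Lambda_\delta(\eta)+O(s)$. So the middle term tends to $\Lambda_\delta(\eta)$. With (\ref{defw}) and (\ref{drop}) this yields
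$$
|h'(\theta;\eta)-w(\theta;\eta)-\Lambda_\delta(\eta)|\le2\chi(\delta),\qquad|\eta|\le1 .
$$
Letting $\delta\to0$ proves (\ref{split}).

\medskip
IV. Return to a general $\B$. Map $\B$ to $\R^d$ by finitely many functionals, one of which is $\theta$. The image of $K$ is a $g$-limit, and the image of $K^\theta$ is one of its faces. The points of $K^\theta$ that are mapped to the center of this face form a non-empty compact set, which decreases when functionals are added. Any point common to all these sets is a center of symmetry of $K^\theta$. A polytope all of whose faces are centrally symmetric is a translate of a zonotope \cite[Section 3.5]{Sch}, and in our case $K=-K$.

It is enough to prove (\ref{cotype}) in $\R^d$. The triangle inequality and the Khinchin--Kahane inequality with constant $\sqrt2$ (see \cite{LO}) give
$$
\E\, h\Big(\sum_i\epsilon_i\theta_i\Big)\ge\nn{\E f_{\sum\epsilon_i\theta_i}}\ge\frac1{\sqrt2}\nn{\Big(\sum_if_{\theta_i}^2\Big)^{1/2}} .
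$$
By (\ref{concave}) and homogeneity, the last seminorm is at least $\sum_i\sqrt{\lambda_i}\,h(\theta_i)$ for all $\lambda_i>0$ with sum one. Optimizing in $\lambda$ gives (\ref{cotype}).
\halmos

{\it Proof of Theorem $\ref{thm2}$.}
We build stationary sequences that depend on time essentially through prescribed linear forms in its digits.

\medskip
I. Let $\mathcal U$ be $[0,1)$ in case (a) and $[d]$ in case (b). The construction uses the following data, which will be chosen in step IV. For every $j\ge1$ we have an integer $1\le m_j\le\sqrt j$. For every $u\in\mathcal U$ we have a non-empty set $\mathcal V_j(u)$ of at most $j$ non-zero vectors of $\Z^{m_j}$, each of $\ell_1$-norm at most $j$. The map $u\mapsto\mathcal V_j(u)$ is piecewise constant. For $S\subset\mathcal U$ let $R_j(S)$ be the rank of $\bigcup_{u\in S}\mathcal V_j(u)$. Put
$$
q_j=4j^82^j,\qquad L_J=\sum_{j\le J}m_j\ln q_j .
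$$
Then $L_J\ge J^2/3$ and $L_{J+1}/L_J\to1$.

After changing finitely many values of $g$, we may assume that the admissibility inequality holds for all $n\ge m\ge1$. Let $n_0=1$. Let $A_j$ be the least positive multiple of $n_{j-1}$ with $g(A_j)^2\ge2L_{j-1}$, and put $n_j=A_jq_j^{m_j}$. Either $A_j=n_{j-1}$, or minimality gives $g(A_j)^2\le2L_{j-1}+2\ln2$. By induction, $2L_{j-1}\le g(n_j)^2\le2L_j+C$. Hence
\begin{equation}\label{scale}
g(n)\sim\sqrt{2L_J}\qquad\text{uniformly in } n_J\le n\le n_{J+1},\quad J\to\infty .
\end{equation}

For $k\in\Z$ let $x_j(k)=(kA_j^{-1}q_j^{-l})_{1\le l\le m_j}$. The periodic triangle function $\varphi_j(x)=(1-q_jj^{-7}\dist(x,\Z))_+$ is positive definite. So
$$
c_u(k)=\prod_{j\ge1}\ \prod_{v\in\mathcal V_j(u)}\varphi_j(\ip v{x_j(k)})
$$
is a non-negative covariance function on $\Z$ with $c_u(0)=1$. For a finite measure $\nu$ on $\mathcal U$, let $\xi^\nu$ be the stationary Gaussian sequence with covariance $\int c_u\,\nu(du)$. Put $M_J(\nu)=\E\max_{0\le k<n_J}\xi^\nu_k$.

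\medskip
II. We compare $\xi^\nu$ with a simpler field. Write
$$
q_jx_j(k)\equiv z_j(k)+y_j(k)\pmod{q_j},
$$
where $z_j(k)\in\{0,\dots,q_j-1\}^{m_j}$ and $y_j(k)\in[0,1)^{m_j}$. If $0\le k<n_J$, then $z_j(k)=0$ for $j>J$. For these $k$ the vector $z(k)=(z_j(k))_{j\le J}$ takes every value in $\Delta_J=\prod_{j\le J}\{0,\dots,q_j-1\}^{m_j}$, as one sees by taking $k=\sum_{j,l}z_{j,l}A_jq_j^{l-1}$.

For $z,z'\in\Delta_J$ write $z\sim_uz'$ if $\ip v{z_j}=\ip v{z'_j}$ for all $j\le J$ and $v\in\mathcal V_j(u)$. Let $\zeta^\nu$ be the Gaussian field on $\Delta_J$ with covariance $\nu\{u:z\sim_uz'\}$. Let $\Gamma_J$ consist of those $z\in\Delta_J$ for which, for each $j$, the entries of $z_j$ belong to $2j^7\{0,1,\dots,2^j-1\}$. We claim that
\begin{equation}\label{compare}
\E\max_{\Gamma_J}\zeta^\nu\le M_J(\nu)\le\E\max_{\Delta_J}\zeta^\nu+C\sqrt{\nu(\mathcal U)} .
\end{equation}

Let $0\le k,k'<n_J$. If $z(k)\sim_uz(k')$, then only the $y_j$ contribute to $c_u(k-k')$, and
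$$
1-c_u(k-k')\le\sum_{j\ge1}j^{-5}\sum_{l\le m_j}|y_{j,l}(k)-y_{j,l}(k')| .
$$
For the remaining $u$ we use $1-c_u\le1$. It follows that the canonical distance of $\xi^\nu$ is at most that of
$$
\zeta^\nu_{z(k)}+\sqrt{2\nu(\mathcal U)}\sum_{j,l}j^{-5/2}B_{j,l}(y_{j,l}(k)),
$$
where the $B_{j,l}$ are Brownian motions independent of each other and of $\zeta^\nu$. Since $\sum_jm_jj^{-5/2}<\infty$, the upper bound in (\ref{compare}) follows.

Next let $z(k),z(k')\in\Gamma_J$ and $z(k)\not\sim_uz(k')$. For some $j$ and $v\in\mathcal V_j(u)$ we then have
$$
2j^7\le|\ip v{z_j(k)-z_j(k')}|\le q_j/2,\qquad|\ip v{y_j(k)-y_j(k')}|\le j .
$$
The corresponding factor vanishes, so $c_u(k-k')=0$. Choosing one $k$ for each point of $\Gamma_J$ gives the lower bound in (\ref{compare}).

The last argument also produces arbitrarily large sets of times that are pairwise uncorrelated for $c_u$. Thus the spectral measure of $c_u$ has no atom at zero. Since $c_u\ge0$, we get $n^{-1}\sum_{k\le n}|c_u(k)|\to0$. All covariances of the sequences constructed below are integrals of the $c_u$ against finite signed measures, so they have the same property. By the classical criterion for Gaussian sequences \cite{Ma}, these sequences are ergodic.

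\medskip
III. Suppose that $\nu$ is carried by $S$ and that $R_j(S)/m_j\to r(S)$. The field $\zeta^\nu$ depends on $z_j$ only through $R_j(S)$ linear forms, each taking at most $jq_j$ values. So it consists of at most $\exp((r(S)+o(1))L_J)$ distinct variables, and
\begin{equation}\label{upper}
\limsup_J\frac{M_J(\nu)}{\sqrt{2L_J}}\le\sqrt{\nu(S)r(S)} .
\end{equation}

For a lower bound, let $\nu$ be arbitrary, and let $I_1,\dots,I_s$ be disjoint subsets of $\mathcal U$ on each of which $\mathcal V_1,\dots,\mathcal V_J$ are constant. Let $t_i\ge0$ and $\pi_i=\PP(\gamma\ge t_i)$, with $\gamma$ standard normal. Suppose that for every non-empty $T\subset[s]$
\begin{equation}\label{second}
\prod_{j\le J}2^{-jR_j(\bigcup_{i\in T}I_i)}\le\prod_{i\in T}\frac{\pi_i}s .
\end{equation}
We claim that then
\begin{equation}\label{lower}
M_J(\nu)\ge\sum_it_i\sqrt{\nu(I_i)}-2\sqrt{\nu(\mathcal U)} .
\end{equation}

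Up to an independent centered summand, which we may drop, $\zeta^\nu=\sum_i\sqrt{\nu(I_i)}\,\zeta^i$. Here the $\zeta^i$ are independent, and $\zeta^i$ takes independent standard normal values on the classes of $\sim_u$, $u\in I_i$. An affine subspace of codimension $R$ contains at most a fraction $2^{-jR}$ of a grid with $2^j$ points on each side. So the left side of (\ref{second}) bounds the proportion of pairs in $\Gamma_J^2$ that are equivalent for all $u\in\bigcup_{i\in T}I_i$. Let $\mathcal N$ be the number of $z\in\Gamma_J$ with $\zeta^i_z\ge t_i$ for all $i$. Sorting the pairs by the set $T$ of indices for which they are equivalent, we find
$$
\frac{\E\mathcal N^2}{(\E\mathcal N)^2}\le\sum_{T\subset[s]}s^{-|T|}\le e .
$$
Hence $\PP(\mathcal N>0)\ge1/e>1/4$, and Chebyshev's inequality for the maximum gives (\ref{lower}).

Finally, $\max_{1\le k\le n_J}\xi^\nu_k$ has bounded variance and $\sum_J1/L_J<\infty$. So this maximum equals $M_J(\nu)+o(\sqrt{L_J})$ a.s. By (\ref{scale}) and monotonicity, $g(n)^{-1}\max_{1\le k\le n}\xi^\nu_k$ has a.s.\ the same upper and lower limits as $M_J(\nu)/\sqrt{2L_J}$.

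\medskip
IV. (a) Let $K$ be given by (\ref{zonoid}). Let $m_j$ be the largest power of $2$ not exceeding $\sqrt j$, and put $\mathcal V_j(u)=\{e_l\}$ for $(l-1)/m_j\le u<l/m_j$. Take the sequence in $\R^d$ with covariance function $\int_0^1c_u(k)\,a(u)a(u)^\top du$. Then $\{\ip{X_k}\theta\}$ has the law of $\xi^\nu$ with $\nu(du)=\ip{a(u)}\theta^2du$.

For a dyadic interval $I$ we have $R_j(I)/m_j\to|I|$. By (\ref{upper}) and subadditivity of the maximum,
$$
\limsup_J M_J(\nu)/\sqrt{2L_J}\le\sum_I\sqrt{\nu(I)|I|}
$$
for every dyadic partition. These sums tend to $h_K(\theta)$ as the mesh tends to zero.

For the lower bound take the $s=m_J$ dyadic intervals of length $1/s$, and $t_i=(1-\ve)\sqrt{2L_J/s}$. Since $R_j(S)\ge m_j|S|$, the left side of (\ref{second}) is at most $\exp(-(1-o(1))|T|L_J/s)$. The right side is $\exp(-((1-\ve)^2+o(1))|T|L_J/s)$, because $s\le\sqrt J$ and $L_J\ge J^2/3$. Both estimates are uniform in $T$, so (\ref{lower}) applies for large $J$. By the Cauchy--Schwarz inequality, $\sum_i\sqrt{\nu(I_i)/s}\ge h_K(\theta)$.

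Thus a.s.\ $h_{W_n}(\theta)/g(n)\to h_K(\theta)$ for all rational $\theta$, which proves (a).

\medskip
(b) We first choose the data so that $R_j(S)/m_j\to r(S)$ for all $S$. The ranks of the subfamilies of a finite family of vectors are specified by the vanishing or non-vanishing of minors. By the Nullstellensatz, we may therefore take the fields in the definition of almost linearity to be number fields. By restriction of scalars, we may take them to be $\mathbb Q$. Passing to direct powers of the $V_i$ makes $c$ arbitrarily small.

Now embed $\sum_iV_i$ in $\mathbb Q^{m-1}\subset\mathbb Q^m$, where $m-1=\max(\dim\sum_iV_i,\lceil1/c\rceil)$, and adjoin $e_m$ to every $V_i$. As $r([d])\le1$, we have $cm\to1$ along the approximation, so $m^{-1}\dim\sum_{i\in S}V_i\to r(S)$. Choose integer bases of the $V_i$. Start with $m_j=1$, $\mathcal V_j(i)=\{1\}$, and then run through these bases, keeping each family for so many values of $j$ that the bounds of step I hold.

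Let the coordinates of $X_k$ be independent sequences with covariances $c_1,\dots,c_d$. Then $\{\ip{X_k}\theta\}$ has the law of $\xi^\nu$ with $\nu\{i\}=\theta_i^2$. Given $x\in K_r$, use the singletons $\{i\}$ with $x_i\ne0$, and $t_i=(1-\ve)|x_i|\sqrt{2L_J}$. Condition (\ref{second}) holds for large $J$ because $r(T)\ge\sum_{i\in T}x_i^2$. By (\ref{lower}) and (\ref{upper}), a.s.\ for all $S$ and all rational $\theta$ supported on $S$,
$$
h_{K_r}(\theta)\le\liminf_n\frac{h_{W_n}(\theta)}{g(n)}\le\limsup_n\frac{h_{W_n}(\theta)}{g(n)}\le|\theta|\sqrt{r(S)} .
$$
So the sets $W_n/g(n)$ are uniformly bounded, and each of their cluster points both contains $K_r$ and is contained in it.
\halmos

{\it Proof of Theorem $\ref{thm3}$.}

\medskip
I. Sufficiency. Apply Theorem \ref{thm2}(b) to $r(S)=\sum_{k\in S}p_k$, for which $K_r=\prod_k[-\sqrt{p_k},\sqrt{p_k}]$. The map $x\mapsto\sum_kx_ka_k/\sqrt{p_k}$ gives a sequence $X'$ with $b$-limit $V$, whose marginal covariance is the left side of (\ref{budget}).

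By (\ref{budget}), the $a_k$ belong to the reproducing kernel Hilbert space of $\mathcal P$. Take an orthonormal basis of this space that diagonalizes $\sum_kp_k^{-1}a_k\otimes a_k$. Shortening finitely many of its vectors, we obtain $v_l\in\B$ such that $\sum_l\gamma_lv_l$ converges in $L^2(\B)$ and its covariance is the difference of the two sides of (\ref{budget}).

Let $\xi^l$ be independent copies of the real sequence given by Theorem \ref{thm2}(b) for $d=1$ and $r=0$, independent also of $X'$. Put $X''_k=\sum_l\xi^l_kv_l$. For a finite part of this sum, the maximal norm over $k\le n$ is $o(b(n))$ a.s. For the remainder $Y_k$, Gaussian concentration and the Borel--Cantelli lemma give
$$
\limsup_n\frac1{b(n)}\max_{k\le n}\|Y_k\|\le(\E\|Y_1\|^2)^{1/2},
$$
and the right side can be made arbitrarily small. So $X'+X''$ has $b$-limit $V$. It has marginal law $\mathcal P$, and it is ergodic by the criterion used above.

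\medskip
II. Let $K$ be the $b$-limit of a stationary Gaussian sequence in $\R^d$. We compute the widths of its faces, keeping the notation of the proof of Theorem \ref{thm1}. We write $b$ for $b(N)\sim b(n)$, and statements involving $n$ are understood along the ultrafilter.

Let $\mu_n=\sum_jT_j\delta_{\omega_j}$, so that $G[f]$ has variance $\int f^2d\mu_n$. Let $\mu$ be the weak limit of $\mu_n$. Then
\begin{equation}\label{marg}
\int\omega(\theta)\,\mu(d\omega)=\sigma^2(\theta).
\end{equation}
For a subspace $D\subset\R^d$ put $f_D(\omega)=(\tr\omega|_D)^{1/2}\le1$. Let $d_D(t)$ and $d_\theta(t)$ be the canonical distances between $0$ and $t$ for $G[f_D]$ and $G[f_\theta]$. A pointwise inequality between non-negative functions $f$ implies the same inequality between the corresponding distances. Define
$$
B_D(\delta)=\{t\in\Z_N:d_D(t)\le\delta\},\qquad
w_D(\eta)=\lim_{\delta\downarrow0}\Lim\frac1b\,\E\max_{B_D(\delta)}G[f_\eta] .
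$$

\begin{lem}\label{face}
For Lebesgue almost every $\theta\in D$ we have $w(\theta;\eta)=w_D(\eta)$ for all $\eta\in\R^d$.
\end{lem}

To prove this, let $Z,Z',Y$ be independent, the first two distributed as $G[f_\theta]$ and the third as $G[f_\eta]$. By (\ref{defw}),
$$
w(\theta;\eta)=\lim_{\ve\downarrow0}\Lim\frac{\E\max(Z+\ve Y)-\E\max Z}{\ve b}.
$$
Let $t_0$ maximize $Z$, and let $t_1$ maximize $Y$ on $t_0+B_D(\delta)$. The difference $Z_{t_0}-Z_{t_1}$ is at most the maximum of the increments $Z_s-Z_t$ with $s-t\in B_D(\delta)$. There are at most $N^2$ of these, and $d_\theta\le|\theta|d_D$. By independence and stationarity,
$$
\E\max(Z+\ve Y)\ge\E\max Z+\ve\,\E\max_{B_D(\delta)}Y-\sqrt2\,|\theta|\delta b .
$$
Letting $n\to\infty$, then $\delta\to0$, then $\ve\to0$ gives $w(\theta;\eta)\ge w_D(\eta)$.

For the reverse inequality consider the level set $\mathcal A_\kappa=\{t:Z_t\ge\max Z-\kappa b\}$. We have
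$$
\sqrt{1+\kappa}\;\E\max Z=\E\max(Z+\sqrt\kappa Z')\ge\E\max Z-\kappa b+\sqrt\kappa\,\E\max_{\mathcal A_\kappa}Z' .
$$
Hence $\E\max_{\mathcal A_\kappa}Z'\le(1+\sigma(\theta))\sqrt\kappa\,b$. Apply Sudakov's inequality conditionally on $Z$. For every $\theta$ and every $\delta'>0$, it shows that $\mathcal A_\kappa$ is covered by a random number $\mathcal N$ of translates of $\{d_\theta\le\delta'\}$, where
\begin{equation}\label{cover}
\E\,b(\mathcal N)\le C\sqrt\kappa\,b/\delta'
\end{equation}
and $C$ depends only on $\sigma(\theta)$.

If $f_D(\omega)>0$, then $\omega(\theta)>0$ for almost every $\theta\in D$. By Fubini's theorem, for almost every $\theta\in D$ we have $f_D=0$ $\mu$-a.e.\ on $\{f_\theta=0\}$. Fix such a $\theta$. For $\tau>0$,
$$
d_D^2\le\tau^{-2}d_\theta^2+4\int_{\{f_\theta\le\tau\}}f_D^2\,d\mu_n .
$$
The domain of integration is closed. So the limit of the integral is at most the same integral for $\mu$, which tends to zero with $\tau$. Thus for each $\delta>0$ there is $\delta'>0$, independent of $n$, with $\{d_\theta\le\delta'\}\subset B_D(\delta)$.

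We may assume $\sigma(\eta)>0$. Take $\kappa=2\sigma(\eta)\ve$. Treating the points inside and outside $\mathcal A_\kappa$ separately, we get
$$
\max(Z+\ve Y)\le\max Z+\ve\max_{\mathcal A_\kappa}Y+\ve\big(\max Y-\min Y-2\sigma(\eta)b\big)_+ .
$$
The positive part has expectation at most $2\sigma(\eta)$, because $\max Y-\min Y$ has mean at most $2\sigma(\eta)b$ and standard deviation at most $2\sigma(\eta)$. By (\ref{union}), applied conditionally on $Z$, and by (\ref{cover}),
$$
\E\max_{\mathcal A_\kappa}Y\le\E\max_{B_D(\delta)}Y+C\sigma(\eta)\sqrt\kappa\,b/\delta' .
$$
Letting $n\to\infty$, then $\ve\to0$, then $\delta\to0$ gives $w(\theta;\eta)\le w_D(\eta)$. The lemma is proved.

\medskip
III. Necessity. By Theorem \ref{thm1}, $V=\sum_{k=1}^m[-a_k,a_k]$ with non-zero, pairwise non-parallel $a_k$. First let $\B=\R^d$. Put $u_k=a_k/|a_k|$ and $D_k=u_k^\perp$. For almost every $\theta\in D_k$ the face $V^\theta$ is a translate of $[-a_k,a_k]$. So (\ref{split}) and Lemma \ref{face} give $w_{D_k}(u_k)=|a_k|$.

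The only zero of $f_{D_k}$ on $\Omega$ is the form $\ip{u_k}{\cdot}^2$. Let $\lambda_k$ be the $\mu$-mass of this point. For small $\tau>0$ the closed sets $\Omega_k=\{f_{D_k}\le\tau\}$ are disjoint. Let $Y^1,\dots,Y^m$ be independent, with $Y^k$ distributed as $G[f_{u_k}\one_{\Omega_k}]$. Outside $\Omega_k$ we have $1\le f_{D_k}/\tau$, and this has two consequences. First,
$$
\E\max_{B_{D_k}(\delta)}Y^k\ge\E\max_{B_{D_k}(\delta)}G[f_{u_k}]-\delta b/\tau .
$$
Second, for $l\ne k$ the canonical distance of $Y^l$ is at most $d_{D_k}/\tau$.

Put $t_0=0$, and successively let $t_k$ maximize $Y^k$ on $t_{k-1}+B_{D_k}(\delta)$. The point $t_{k-1}$ is independent of $Y^k$, so $\E Y^k_{t_k}=\E\max_{B_{D_k}(\delta)}Y^k$. The points $t_k$ and $t_m$ are at canonical distance at most $m\delta/\tau$ for $Y^k$. Bounding the increment by a maximum over pairs, as in the lemma, we get
$$
\Lim\frac1b\,\E Y^k_{t_m}\ge|a_k|-(1+\sqrt2m)\delta/\tau .
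$$
On the other hand, for any $c_k\ge0$,
$$
\E\sum_kc_kY^k_{t_m}\le\E\max\sum_kc_kY^k\le b\Big(\sum_kc_k^2\mu_n(\Omega_k)\Big)^{1/2}.
$$
Letting $n\to\infty$, then $\delta\to0$, then $\tau\to0$, we find $\sum_kc_k|a_k|\le(\sum_kc_k^2\lambda_k)^{1/2}$. Hence $\lambda_k>0$, and the numbers $p_k=|a_k|^2/\lambda_k$ have sum at most one. By (\ref{marg}), $\sigma^2(\theta)\ge\sum_k\lambda_k\ip{u_k}\theta^2$, which is (\ref{budget}).

For a general $\B$, apply this to every finite family of functionals that separates the points of the span of $V$. The vectors $(p_k)$ with $p_k>0$ and $\sum_kp_k\le1$ that satisfy (\ref{budget}) on the span of the family form a non-empty compact set. These sets decrease as the family grows, so they have a common point.
\halmos

{\it Proof of Theorem $\ref{thm4}$.}
For $S\subset[d]$ we write $d_S,B_S,w_S$ for the objects attached above to the coordinate subspace $D=\R^S$. We write $i$ for $\{i\}$ and $S+i$ for $S\cup\{i\}$. Note that $d_S^2=\sum_{i\in S}d_i^2$. Put
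$$
\rho_\delta(S)=\Lim\frac{\ln(N/|B_S(\delta)|)}{\ln N}\in[0,1],\qquad\rho(S)=\lim_{\delta\downarrow0}\rho_\delta(S).
$$
The second limit exists by monotonicity.

\medskip
I. The function $\rho$ is almost entropic. Let $t$ be uniform on $\Z_N$. For each $S$ fix a maximal $\delta$-separated set for $d_S$, and let $P_S(t)$ be a point of it nearest to $t$. Put $U_i=P_i(t)$.

Each level set of $(U_i)_{i\in S}$ lies in a translate of $B_S(2\sqrt d\,\delta)$, which bounds the entropy from below. By the usual packing argument, $P_S$ takes at most $N/|B_S(\delta/2)|$ values. Given $P_S(t)$, each $U_i$ with $i\in S$ lies within $d_i$-distance $2\delta$ of it, and so takes at most $|B_i(3\delta)|/|B_i(\delta/2)|$ values. Therefore
$$
\rho_{2\sqrt d\,\delta}(S)\le\Lim\frac{\mathrm H(U_i,\,i\in S)}{\ln N}\le\rho_{\delta/2}(S)+\sum_{i\in S}\big(\rho_{\delta/2}(i)-\rho_{3\delta}(i)\big).
$$
Both bounds tend to $\rho(S)$ as $\delta\to0$, which proves the assertion.

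We have also seen that $\Z_N$ is covered by at most $N/|B_S(\delta/2)|$ translates of $B_S(\delta)$. For $\eta\in\R^S$, the expected maximum of $G[f_\eta]$ on each of them is at most $|\eta|\delta b$. So (\ref{union}) gives
\begin{equation}\label{hrho}
h_{K_r}(\eta)\le\sigma(\eta)\sqrt{\rho(S)},\qquad\eta\in\R^S .
\end{equation}

\medskip
II. We describe the faces of $K_r$. For any polymatroid $r$ on a set $S$, each coordinatewise maximal point of $\{y\ge0:\sum_{i\in T}y_i\le r(T),\ T\subset S\}$ has coordinate sum $r(S)$; see \cite{Ed}. Let $r_S(T)=r(S\cup T)-r(S)$ for $T\subset[d]\setminus S$. This is again a polymatroid.

Let $\theta\in\R^S$ have $\theta_i\ne0$ for all $i\in S$. If $x\in(K_r)^\theta$, then $(x_i^2)_{i\in S}$ is maximal, so $\sum_{i\in S}x_i^2=r(S)$. Hence the remaining coordinates of $x$ form a point of $K_{r_S}$. Conversely, by submodularity they can be replaced by any point of $K_{r_S}$ without leaving $K_r$. So the projection of the face on these coordinates is $K_{r_S}$. By (\ref{split}) and Lemma \ref{face},
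\begin{equation}\label{contract}
w_S(\eta)=h_{K_{r_S}}(\eta),\qquad\eta\in\R^{[d]\setminus S}.
\end{equation}

Assume (i), so that $\sigma(\eta)=|\eta|$. There is $x\in K_r\cap\R^S$ with $|x|^2=r(S)$, and (\ref{hrho}) with $\eta=x$ gives $r(S)\le\rho(S)$. There is also $y\in K_{r_S}$ with $|y|^2=1-r(S)$. By (\ref{contract}) and the bound $\E\max_{B_S(\delta)}G[f_y]\le|y|\,b(|B_S(\delta)|)$,
$$
|y|^2\le w_S(y)\le|y|\sqrt{1-\rho(S)} .
$$
Thus $\rho(S)\le r(S)$, and $r=\rho$ is almost entropic.

\medskip
III. Assume (ii). Let $i\notin S$ and $Y=G[f_{e_i}]$. By (\ref{contract}), $w_S(e_i)^2=r(S+i)-r(S)$. We distinguish two cases.

Suppose that $r(S+i)=r(S)$, so $w_S(e_i)=0$. For $\delta'\le\delta$ take a maximal subset of $B_S(\delta')$ that is $\delta$-separated for $d_i$, and let $m$ be its size. Then
$$
|B_S(\delta')|\le m\,|B_{S+i}(3\delta)|,\qquad\delta\,b(m)\le C\,\E\max_{B_S(\delta')}Y .
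$$
Letting $n\to\infty$ and then $\delta'\to0$ gives $\rho_{3\delta}(S+i)\le\rho(S)$. Hence $\rho(S+i)=\rho(S)$.

Suppose that $r(S+i)>r(S)$. Since $r$ is proportional to a matroid rank function, the difference equals $r(i)$, so $w_S(e_i)=h_{K_r}(e_i)$. Fix $\delta,\kappa>0$, and let $\mathcal A_\kappa=\{t:Y_t\ge\max Y-\kappa b\}$. The non-negative variable $\max Y-\max_{t+B_S(\delta)}Y$ has expectation $o(b)$, and this expectation does not depend on $t$. By Markov's inequality, $|\mathcal A_\kappa+B_S(\delta)|\ge N/2$ with probability tending to one. By (\ref{cover}) for $\theta=e_i$, with probability at least $1/2$ the set $\mathcal A_\kappa$ is covered by at most $N^{C\kappa/\delta^2}$ translates of $B_i(\delta)$. Therefore
$$
N/2\le N^{C\kappa/\delta^2}\,|B_i(\delta)+B_S(\delta)| .
$$
Moreover,
$$
|B_i(\delta)+B_S(\delta)|\cdot|B_{S+i}(\delta)|\le|B_i(2\delta)|\cdot|B_S(2\delta)| .
$$
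Indeed, fix a decomposition $x=u+v$ of each point of the sumset; then $(x,y)\mapsto(u+y,v-y)$ is injective. Take logarithms and let $n\to\infty$, then $\kappa\to0$, then $\delta\to0$. This gives $\rho(S+i)\ge\rho(S)+\rho(i)$. By step I, $\rho$ is subadditive, so equality holds.

The two cases show that $\rho(S)=\sum_{i\in I}\rho(i)$ for every basis $I$ of $S$ in the matroid. Applying this to a circuit, we see that $\rho(i)$ is constant on circuits, and hence on connected components. If $r(i)>0$, then $\rho(i)>0$ by (\ref{hrho}). Thus $r$ is a non-negative linear combination of the functions $S\mapsto\rho(S\cap T)$, where $T$ runs over the components. These functions are almost entropic, and therefore so is $r$.
\halmos

{\it Proof of Corollary $\ref{cor}$.}
We use the following result.

\begin{lem}[\cite{KY,Ya}]\label{word}
There are a finitely presented group with undecidable word problem and an algorithm that assigns to each word $\mathsf w$ a finite family $\mathcal F_{\mathsf w}$ of matroids of positive rank, with the following properties. If $\mathsf w\ne1$ in the group, then the rank function of some member of $\mathcal F_{\mathsf w}$ is almost linear. If $\mathsf w=1$, then no member of $\mathcal F_{\mathsf w}$ has an almost entropic rank function.
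\end{lem}

The first property comes from \cite[Section 9]{KY}, where the term ``almost multilinear'' is used. The subspaces are built from the permutation matrices of a sofic approximation of the group, and one may work in characteristic zero. The second property is proved in \cite[Section 7]{Ya}.

Normalize the rank functions of the members of $\mathcal F_{\mathsf w}$ so that $r([d])=1$. If $\mathsf w\ne1$, then by Theorem \ref{thm2}(b) one of the sets $K_r$ is the $b$-limit of an ergodic stationary sequence with standard normal marginal law. If $\mathsf w=1$, then by Theorem \ref{thm4}(ii) none of them is the $b$-limit of any stationary Gaussian sequence. An algorithm for any of the problems in the corollary would therefore solve the word problem.
\halmos

{\it Proof of Proposition $\ref{prop}$.}
Index six coordinates by the triples $(i,j,s)$ with $1\le i<j\le3$ and $s=\pm1$. Let $r(S)$ be one third of the rank of the vectors $e_i-se_j$, $(i,j,s)\in S$. Let $K\subset\R^3$ be the image of $K_r$ under the map
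$$
x\mapsto\sum x_{ijs}(e_i+se_j).
$$
By Theorem \ref{thm2}(b), $K$ is the $b$-limit of an ergodic stationary sequence.

Any three of the vectors $e_1\pm e_2$, $e_1\pm e_3$ are linearly independent. So the point with $x_{1js}=1/2$ and $x_{23s}=0$ belongs to $K_r$, and $h_K(e_1)\ge2$. In the same way, with suitable signs, $h_K(e_2)\ge2$ and $h_K(e_3)\ge2$.

For $\epsilon\in\{-1,1\}^3$, the number $|\ip{e_i+se_j}\epsilon|$ equals $2$ for the three triples with $s=\epsilon_i\epsilon_j$, and vanishes for the others. For these three triples the vectors $e_i-se_j$ are orthogonal to $\epsilon$, so they have rank at most two. By the Cauchy--Schwarz inequality, $h_K(\epsilon)\le2\sqrt{3\cdot2/3}=2\sqrt2$.

For real $a_1,a_2,a_3$ and random signs we have $\E|\sum_i\epsilon_ia_i|\ge\frac12\sum_i|a_i|$. For $a_i\ge0$ this follows on multiplying the sum by the sign of $\epsilon_1+\epsilon_2+\epsilon_3$. If $K$ were a zonoid, then (\ref{zonoid}) would give
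$$
2\sqrt2\ge\E\, h_K(\epsilon)\ge\tfrac12\sum_ih_K(e_i)\ge3,
$$
which is false.
\halmos

\end{document}
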